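# Sample-Optimal Learning of Junta Distributions Faster than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on $\{-1,1\}^n$ is a *$k$-junta* if its mass function depends on at most $k$ coordinates. Previous learners with nearly optimal sample complexity take time about $n^k$. We give a proper learner that runs in time $O(n^{0.82k})$ and draws $O(2^k/\epsilon^2)$ samples whenever $k\ge C\log(\log(n)/\epsilon)$. This sample size is optimal up to a constant factor. The algorithm uses a different threshold at each high Fourier level and tests the remaining coefficients in blocks.

We also treat juntas with respect to an arbitrary distribution over any finite alphabet. There, maximum likelihood attains the optimal worst-case sample complexity for all parameters. For juntas with bounded likelihood ratio, a second algorithm learns agnostically, with error $2\,\mathrm{opt}+\epsilon$, in time about $n^{\omega k/3}$.

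**Keywords:** Distribution learning, Juntas, Fourier analysis, Fast matrix multiplication

## 1. Introduction

High-dimensional data often differ from a reference distribution only through a few features. A learner must pay in both samples and time to find those features. This paper asks whether it can avoid trying every set of features while using no more data than is statistically necessary.

We work in the model of Aliakbarpour, Blais, and Rubinfeld (2016). For a distribution $\mathcal P$ on $\mathcal X^n$ and a set $A\subseteq[n]$, write $\mathcal P_A$ for its marginal on $A$. Their definition has the following equivalent form.

**Definition 1 (Junta distributions)** *A distribution $\mathcal P$ on $\mathcal X^n$ is a* $k$-junta with respect to $\mathcal U$ *if $\mathcal P(x)=g(x_J)\,\mathcal U(x)$ for some set $J$ of $k$ coordinates and some function $g\ge0$. It is* $M$-bounded *if one can take $g\le M$.*

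For example, a uniform string followed by a noisy parity of $k-1$ of its bits is a $k$-junta with respect to the uniform distribution. Every $k$-junta with respect to the uniform distribution on $\{-1,1\}^n$ is $2^k$-bounded.

An *$\epsilon$-learner* receives independent samples from an unknown $k$-junta. With probability at least $2/3$, it must output a distribution within total variation distance $\epsilon$. It is *proper* if its output is a $k$-junta. Throughout, $0<\epsilon<1$, $\log$ has base 2, and time counts arithmetic operations. We write $\omega$ for the matrix multiplication exponent, so $\omega<2.372$ (Alman et al., 2025).

### 1.1. Learning junta distributions

Let $\mathcal U$ be uniform on $\{-1,1\}^n$. Aliakbarpour et al. (2016) gave a learner with $O(4^kk\log n/\epsilon^4)$ samples. Bao and Escudero Gutiérrez (2024) reduced this to $O(2^kk\log n/\epsilon^2)$ by discarding small empirical Fourier coefficients. For $k<n$ and $\epsilon$ below a small constant, every learner needs

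$$\Omega\Big(\big(2^k+\log\tbinom nk\big)/\epsilon^2\Big)\tag{1}$$

samples (Aliakbarpour et al., 2016; Chen et al., 2021). The closest earlier work is that of Beretta (2025), whose learner is sample-optimal up to polylogarithmic factors. For $k\ll n$, all three learners take time about $n^k$.

Beretta also showed that the problem is computationally equivalent to learning sparse parities with noise. The correlation algorithms of Valiant (2015) and Karppa, Kaski, and Kohonen (2018) give running time about $n^{\omega k/3}$. They do so from $(2^k/\epsilon)^{O(1)}\log n$ samples, and the degree of this polynomial grows without bound as the time exponent approaches $\omega k/3$.

Our main result obtains most of this speedup with no extra samples.

**Theorem 2** *There are constants $a>0$, $b<2$ and $k_0$ with the following property. For $k_0\le k\le n$ and $\epsilon\ge2^{-ak}$, there is a proper $\epsilon$-learner for $k$-juntas with respect to the uniform distribution on $\{-1,1\}^n$ with*

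$$\text{sample complexity } O\Big(\frac{2^k+b^k\log n}{\epsilon^2}\Big)\quad\text{and running time}\quad \binom nk^{0.82}2^{O(k)}=O(n^{0.82k}).$$

*For every constant $a>0$, the same statement holds with $0.82$ replaced by some $c<1$, where $b$, $c$ and $k_0$ depend on $a$.*

For a suitable constant $C$ and all $k\ge C\log\log n$, the sample complexity is $O(2^k/\epsilon^2)$. That many samples are needed even when the relevant coordinates are known. Thus for $k=\Theta(\log n)$ we get a sample-optimal learner with time $O(n^{0.82k})$ when $\epsilon=n^{-o(1)}$. When $\epsilon=1/\mathrm{poly}(n)$, the time is $n^{(1-\Omega(1))k}$.

To describe the proof, take $\epsilon$ constant and ignore lower-order factors. With $2^k$ samples, each Fourier coefficient is estimated to within $\tau\approx2^{-k/2}$. Correlation search detects a coefficient of degree $\ell$ and magnitude $\rho>\tau$ in time about $n^{\omega\ell/(2+\eta)}$, where $\eta=\log(\rho/\tau)/\log(1/\tau)$. The usual threshold $\rho\approx2^{-k/2}$ gives $\eta=0$, and hence no speedup.

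The expensive levels, however, contain few subsets of the junta, so they can be given larger thresholds. The choice $\rho_\ell^2\approx7^\ell/8^k$ keeps the discarded Fourier weight small, because $\sum_\ell\binom k\ell7^\ell/8^k=1$. It also makes every level above $2k/\log7$ cost the same, namely $n^{\omega k/\log7}\le n^{0.845k}$. With the usual threshold, the same calculation needs more than $36^k$ samples to reach this exponent. Rectangular matrix multiplication improves $0.845$ to $0.82$.

The remaining levels can be enumerated, but testing their coefficients one at a time would lose a factor $k\log n$ in samples. We instead condition on a small block of coordinates and test many coefficients together, so that they share the cost of the union bound. This leaves the block itself unidentified. Comparing two disjoint blocks shows that neither is needed.

### 1.2. Learning with respect to arbitrary distributions

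Aliakbarpour et al. (2016) asked for extensions to other underlying distributions and to non-Boolean domains. We give two. Let $|\mathcal X|=q\ge2$. The first has no restriction on the parameters, and it matches (1) when $q=2$.

**Theorem 3** *Let $\mathcal U$ be any distribution on $\mathcal X^n$ whose marginals on $k$ coordinates can be queried. There is a proper learner for $k$-juntas with respect to $\mathcal U$ that uses $m=O\big((q^k+\log\binom nk+\log\frac1\beta)/\epsilon^2\big)$ samples and time $O\big(\binom nk km\big)$. With probability at least $1-\beta$, its error is at most $\epsilon$ in Hellinger distance, and hence in total variation distance.*

We include Theorem 3 to cover the parameters left out by Theorem 2. Its proof is a short likelihood argument of the kind used by Wong and Shen (1995). For total variation distance and constant $\beta$, the sample bound can also be obtained from generic hypothesis selection (e.g., Daskalakis and Kamath, 2014).

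The second extension avoids exhaustive search. It needs only samples from $\mathcal U$, and the target need not be a junta.

**Theorem 4** *Fix $\gamma>0$, and let $\mathcal U$ and $\mathcal P$ be arbitrary distributions on $\mathcal X^n$. Given $k$, $M\ge1$, $\epsilon$ and $\mathrm{poly}(q^k,M,1/\epsilon)\log n$ samples from each distribution, an algorithm running in time*

$$\binom nk^{\omega/3+\gamma}\mathrm{poly}(n,q^k,M,1/\epsilon)$$

*outputs a reweighting $\mathcal H$ of $\mathcal U$. With probability at least $2/3$, every $M$-bounded $k$-junta $\mathcal Q$ with respect to $\mathcal U$ satisfies*

$$\mathrm{d_{TV}}(\mathcal H,\mathcal Q)\le\mathrm{d_{TV}}(\mathcal P,\mathcal Q)+\epsilon .$$

*In particular, $\mathrm{d_{TV}}(\mathcal H,\mathcal P)\le2\,\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the distance from $\mathcal P$ to this class.*

The proof runs correlation search inside a multicalibration loop. Such loops are due to Hébert-Johnson et al. (2018), and Gopalan et al. (2022) applied them to importance weights. The factor 2 is the one that Bousquet, Kane, and Moran (2019) obtained for general finite classes. The new point is the running time.

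### 1.3. Future directions

We do not improve the exponent $\omega/3$ for learners with unlimited samples. Doing so would give a faster algorithm for sparse parities with noise. It remains open whether $\omega/3$ can be reached with optimally many samples.

When $k$ is below a constant multiple of $\log\log n$, or $\epsilon$ is smaller than every $2^{-O(k)}$, Theorem 3 gives optimal sample complexity only through exhaustive search. We do not know whether a constant fraction of the exponent can be saved in those ranges.

### 1.4. Organization

Section 2 proves Theorem 2, and Section 3 proves Theorems 3 and 4. The appendices contain the proofs of the lemmas.

## 2. Learning junta distributions

In this section $\mathcal U$ is uniform on $\{-1,1\}^n$, and norms of functions are taken under $\mathcal U$. Let $f=2^n\mathcal P$ be the density of the target. With $\chi_S(x)=\prod_{i\in S}x_i$, its Fourier coefficients are $\hat f(S)=\mathrm E_{\mathcal P}[\chi_S]$. Put

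$$f_A=\sum_{S\subseteq A}\hat f(S)\chi_S .$$

The map $f\mapsto f_A$ averages over the coordinates outside $A$, so it is a contraction in $L_1$. A tilde marks an empirical quantity. In particular, $\tilde f(S)$ is the sample mean of $\chi_S$.

Let $\omega(\kappa)\ge2$ be the exponent for multiplying an $N\times N^\kappa$ matrix by an $N^\kappa\times N$ matrix. Le Gall and Urrutia (2018) showed that $\omega(0.3)=2$ and $\omega(0.6)<2.094$. We use the following subroutine.

**Lemma 5 (Search)** *Fix $\kappa,\delta\in(0,1]$. Given $x^1,\dots,x^m\in\{-1,1\}^n$ and $w_1,\dots,w_m\in[-1,1]$, let $F(S)=\frac1m\sum_tw_t\chi_S(x^t)$. Let $1\le\ell\le n$, $0<\tau\le1/2$ and $\tau<\rho\le1$, and suppose that*

$$\eta:=\frac{\log(\rho/\tau)}{\log(1/\tau)}\ge\delta .$$

*There is a randomized algorithm that returns either nothing or an $\ell$-set $S$ with $|F(S)|\ge\tau$. If some $\ell$-set has $|F(S)|\ge\rho$, the algorithm fails to return a set with probability at most $\beta$. Its running time is*

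$$\binom n\ell^{\frac{\omega(\kappa)+\delta}{2+\kappa\eta}}\,2^{O(\ell)}\,\mathrm{poly}(n,m,1/\tau)\log(2/\beta).$$

The method is that of Valiant (2015), and the exponent is that of Karppa et al. (2018). The random signs in the proof appear in Alman (2019). Gopalan, Levin, and Wieder (2020) also used fast correlation search on Fourier coefficients of distributions. We prove the lemma in Appendix A because we need it for growing $\ell$, and with no promise on the other values of $F$.

**Parameters.** Fix $a>0$ and $\kappa\in(0,1]$, and define

$$\theta=\frac{\kappa}{1+2a},\qquad z=2^{1+2/\theta}-1,\qquad\Gamma=\theta\log z .$$

Then $2<\Gamma<3$. Fix any $c>\omega(\kappa)/\Gamma$. Since $\omega(\kappa)\ge2$, we can choose $\delta\in(0,1/2]$ with $2+2\delta<\Gamma$ and

$$\max\left\{\frac{\omega(\kappa)+\delta}{(1-\delta)\Gamma},\ \ \delta+\frac{2+2\delta}{\Gamma}\right\}\le c-\delta.\tag{2}$$

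Set

$$j=\lfloor\delta k\rfloor,\qquad K=\max\{2^j,\ \ln(200(n+1)^{2k})\},\qquad m=\lceil2^{13+k-j}K/\epsilon^2\rceil,$$

$$\ell_0=\frac{(2+2\delta)k}{\Gamma},\qquad\tau^2=\frac{\epsilon^2}{64}\,2^{(\delta-1)k},\qquad\rho_\ell^2=\frac{\epsilon^2}{64}\cdot\frac{z^\ell}{(1+z)^k}.$$

**Block statistics.** A *block* is a set $B$ of $j$ coordinates. For $y\in\{-1,1\}^B$, let $p_y=\mathcal P_B(y)$, and let $m_y$ be the number of samples with $x_B=y$. For $S$ disjoint from $B$, define

$$\mu_{B,S}(y)=\mathrm E_{\mathcal P}[\chi_S\mid x_B=y].$$

Let $\tilde\mu_{B,S}(y)$ be the corresponding sample mean. Undefined means are set to zero. We measure these vectors in the seminorm $\|v\|_B^2=\sum_ym_yv(y)^2$.

---

**Algorithm 1** A sample-optimal learner for junta distributions

1. Draw $m$ samples from $\mathcal P$, and set $I\leftarrow\emptyset$.
2. For every block $B$ and every $S$ disjoint from $B$ with $|S|\le\ell_0$: if $\|\tilde\mu_{B,S}\|_B^2>6K$, add the elements of $S$ to $I$.
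3. For every integer $\ell\in(\ell_0,k]$ and every $i\in[n]$: run Search on the coordinates $[n]\setminus\{i\}$, with weights $w_t=x^t_i$, set size $\ell-1$, thresholds $\rho_\ell$ and $\tau$, and $\beta=1/(100nk)$. If it returns a set, add $i$ to $I$.
4. If $|I|>k$, output $\mathcal U$. Otherwise, output the product of $\tilde{\mathcal P}_I$ and the uniform distribution on the other coordinates.

---

**Theorem 6** *For $a$, $\kappa$ and $c$ as above, there are $b<2$ and $k_0$ such that the following holds for $k_0\le k\le n$ and $\epsilon\ge2^{-ak}$. Algorithm 1 is a proper $\epsilon$-learner with sample complexity $O((2^k+b^k\log n)/\epsilon^2)$ and running time $\binom nk^c2^{O(k)}$.*

This implies Theorem 2. For $\kappa=0.6$, as $a\to0$ we have

$$\Gamma\to0.6\log(2^{13/3}-1)>2.555 .$$

Since $2.094/2.555<0.82$, we may take $c=0.82$ for a small enough $a>0$. For arbitrary $a$, the choice $\kappa=0.3$ gives $\omega(\kappa)/\Gamma=2/\Gamma<1$. Finally, $\binom nk\le n^k/k!$ gives $\binom nk^c2^{O(k)}=O(n^{ck})$. Any better bound on $\omega(\kappa)$ carries over directly.

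**Proof** Take $k_0\ge6/\delta$. We first check the calls to Search. The definitions give

$$\log\frac{\rho_\ell^2}{\tau^2}=\frac{\Gamma\ell-(2+\theta\delta)k}{\theta},\qquad\log\frac1{\tau^2}\le2ak+6+(1-\delta)k\le(1+2a)k.$$

For $\ell>\ell_0$, the first quantity is positive, so $\rho_\ell>\tau$. Since $\theta\le1$, the gap $\eta_\ell$ at level $\ell$ satisfies

$$\kappa\eta_\ell\ge\frac{\Gamma\ell}k-2-\delta\ge\delta,\qquad\text{and hence}\qquad2+\kappa\eta_\ell\ge(1-\delta)\frac{\Gamma\ell}k.\tag{3}$$

Also $\ell\ge2$, because $\ell_0>2k/3$. So Lemma 5 applies, and with probability at least $0.99$ no call fails.

Before drawing the samples, fix a set $J$ of exactly $k$ coordinates that determines $f$. Also fix two disjoint blocks $B_1,B_2\subseteq J$. Call a value $y$ of a block *undersampled* if $m_y<mp_y/2$. The analysis has three steps.

- **Step 1.** All the empirical statistics are accurate.
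- **Step 2.** The set $I$ lies inside $J$, and every coefficient that it misses is small.
- **Step 3.** The target is close to a junta on $I\cup B_1$, and also to a junta on $I\cup B_2$.

**Lemma 7 (Step 1)** *With probability at least $0.95$, all of the following hold.*

*(i) $\|\tilde\mu_{B,S}-\mu_{B,S}\|_B^2\le6K$ for every block $B$ and every $S$ disjoint from $B$ with $|S|\le k$.*

*(ii) $|\tilde f(T)-\hat f(T)|<\tau$ whenever $|T|\le k$.*

*(iii) For each of $B_1$ and $B_2$, the undersampled values have total probability at most $\epsilon/16$.*

*(iv) $\mathrm{d_{TV}}(\tilde{\mathcal P}_J,\mathcal P_J)\le\epsilon/2$.*

**Lemma 8 (Step 2)** *Suppose that (i) and (ii) hold and no call to Search fails. Then $I\subseteq J$, and:*

*(a) $\|\mu_{B,S}\|_B^2\le24K$ for every block $B$ and every $S\not\subseteq I$ disjoint from $B$ with $|S|\le\ell_0$;*

*(b) $|\hat f(T)|\le2\rho_{|T|}$ for every $T\not\subseteq I$ with $\ell_0<|T|\le k$.*

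**Lemma 9 (Step 3)** *If (iii) and the conclusions of Lemma 8 hold, then $\|f-f_{I\cup B}\|_1\le\epsilon/2$ for $B\in\{B_1,B_2\}$.*

These lemmas are proved in Appendices B–D. Their conclusions hold together with probability at least $0.94$. Since $(I\cup B_1)\cap(I\cup B_2)=I$, we have

$$f-f_I=(f-f_{I\cup B_1})+(f-f_{I\cup B_2})_{I\cup B_1}.$$

Lemma 9 and contraction give $\|f-f_I\|_1\le\epsilon$, which is total variation distance at most $\epsilon/2$. Because $I\subseteq J$, item (iv) places the output within distance $\epsilon/2$ of the distribution with density $f_I$. This proves correctness.

The sample size is $O((2^k+2^{(1-\delta)k}k\log n)/\epsilon^2)$, so we can take $b=2^{1-\delta/2}$.

For the running time, we use

$$\binom n\ell\le\frac{n^\ell}{\ell!}\le e^k(n/k)^\ell .\tag{4}$$

Note that $m\le2^{O(k)}\log n$ and $1/\tau\le2^{O(k)}$. Up to factors $2^{O(k)}\mathrm{poly}(n)$, line 2 therefore costs $(n/k)^{j+\ell_0}$. By Lemma 5, (3) and (4), line 3 costs, up to the same factors,

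$$\max_{\ell>\ell_0}\ (n/k)^{\frac{(\omega(\kappa)+\delta)\ell}{2+\kappa\eta_\ell}}\le(n/k)^{\frac{(\omega(\kappa)+\delta)k}{(1-\delta)\Gamma}}.$$

By (2), both costs are at most $(n/k)^{(c-\delta)k}$. For $k_0$ large enough, the factor $\mathrm{poly}(n)$ is at most $(n/k)^{\delta k}2^{O(k)}$. The bound $(n/k)^k\le\binom nk$ finishes the proof. ■

## 3. Learning with respect to arbitrary distributions

### 3.1. Optimal sample complexity for all parameters

Let $\mathrm{d_H}^2(\mathcal P,\mathcal Q)=\sum_x\big(\sqrt{\mathcal P(x)}-\sqrt{\mathcal Q(x)}\big)^2$, and measure $\mathrm{KL}$ in nats. Then $\mathrm{d_{TV}}\le\mathrm{d_H}$ and $\mathrm{d_H}^2\le\mathrm{KL}$.

We use a result of Agrawal (2020). If $\tilde{\mathcal R}$ is the empirical distribution of $m$ samples from a distribution $\mathcal R$ on $N$ points, then

$$\mathrm E\exp\big(sm\,\mathrm{KL}(\tilde{\mathcal R}\|\mathcal R)\big)\le(1-s)^{-(N-1)}\qquad(0\le s<1).\tag{5}$$

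**Proof of Theorem 3** For a $k$-set $A$, define $\mathcal P^A(x)=\mathcal U(x)\mathcal P_A(x_A)/\mathcal U_A(x_A)$ on the support of $\mathcal U$. Define $\tilde{\mathcal P}^A$ in the same way from $\tilde{\mathcal P}_A$. If $\mathcal P$ is a junta on $J$, then $\mathcal P^J=\mathcal P$.

The algorithm chooses the $k$-set $A$ that maximizes $\mathrm{KL}(\tilde{\mathcal P}_A\|\mathcal U_A)$ and outputs $\tilde{\mathcal P}^A$. It builds one histogram per set, which gives the stated running time.

Put $\lambda=\ln(2\binom nk/\beta)$ and $m=\lceil16(q^k+\lambda)/\epsilon^2\rceil$. For each fixed $A$,

$$\mathrm E\prod_t\sqrt{\mathcal P^A(x^t)/\mathcal P(x^t)}=\Big(1-\tfrac12\mathrm{d_H}^2(\mathcal P,\mathcal P^A)\Big)^m.$$

Apply Markov's inequality to this identity and to (5) with $s=1/2$. By a union bound, with probability at least $1-\beta$ every $k$-set $A$ satisfies

$$\sum_t\ln\frac{\mathcal P^A(x^t)}{\mathcal P(x^t)}\le2\lambda-m\,\mathrm{d_H}^2(\mathcal P,\mathcal P^A),\qquad m\,\mathrm{KL}(\tilde{\mathcal P}_A\|\mathcal P_A)\le2q^k+2\lambda.\tag{6}$$

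The score of $A$ decomposes as

$$m\,\mathrm{KL}(\tilde{\mathcal P}_A\|\mathcal U_A)=m\,\mathrm{KL}(\tilde{\mathcal P}_A\|\mathcal P_A)+\sum_t\ln\frac{\mathcal P^A(x^t)}{\mathcal U(x^t)}.$$

The chosen set $A$ scores at least as much as $J$. For this set, the sum in (6) is therefore at least $-m\,\mathrm{KL}(\tilde{\mathcal P}_A\|\mathcal P_A)$. It follows that

$$\mathrm{d_H}^2(\mathcal P,\mathcal P^A)\le(2q^k+4\lambda)/m\le\epsilon^2/4 .$$

Also $\mathrm{d_H}^2(\mathcal P^A,\tilde{\mathcal P}^A)=\mathrm{d_H}^2(\mathcal P_A,\tilde{\mathcal P}_A)\le\epsilon^2/4$ by (6). The triangle inequality completes the proof. ■

### 3.2. Fast agnostic learning

**Proof of Theorem 4** Encode $x\in\mathcal X^n$ by $qn$ signs, one for each event $x_i=\sigma$. Characters $\chi_S$ refer to this encoding. For $|J|=k$, the indicator of $x_J=y$ is a convex combination of characters of degree at most $k$.

Choose $\delta\in(0,1/2]$ with $(\omega+\delta)/(3-\delta)\le\omega/3+\gamma$, and set

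$$\epsilon_0=\frac\epsilon3,\quad V=\Big\lceil\frac M{\epsilon_0}\Big\rceil,\quad\alpha=\frac{\epsilon_0}{Vq^k},\quad W=2(M+2),\quad\rho=\frac\alpha{2W},\quad\tau=\rho^{1/\delta}.$$

In particular, $\tau\le\alpha/12$. The algorithm maintains a weight function $h\ge0$. For $0\le v<V$, let

$$X_v=\{x:v\epsilon_0\le h(x)<(v+1)\epsilon_0\}.$$

A *test* is either the constant function $-1$ or a function $\pm\chi_S\mathbf 1_{X_v}$ with $|S|\le k$. For any function $\phi$, define

$$\Delta(\phi)=\mathrm E_{\mathcal P}[\phi]-\mathrm E_{\mathcal U}[h\phi].$$

---

**Algorithm 2** An agnostic learner

1. Set $h\leftarrow0$.
2. Repeat at most $R=\lceil W/\tau^2\rceil+1$ times:
   - Draw $m$ fresh samples from each of $\mathcal P$ and $\mathcal U$.
   - Look for a test with empirical value $\tilde\Delta(\phi)\ge2\tau$, as described below. If none is found, leave the loop.
   - Set $h\leftarrow\max\{0,h+\tau\phi\}$.
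3. Output the distribution $\mathcal H$ proportional to $(h+\epsilon_0)\,\mathcal U$.

---

We evaluate $h$ at a point by replaying the updates. An update raises $h$ only where $h<V\epsilon_0$, so $h\le M+2$ throughout.

Take $m=O\big(M^2\tau^{-2}\log(RV(qn+1)^k)\big)$. By Hoeffding's inequality, with probability at least $0.99$ we have $|\tilde\Delta(\phi)-\Delta(\phi)|\le\tau$ for all tests in all rounds. Assume this event.

**Finding a test.** Check the test $-1$ and the tests with $S=\emptyset$ directly. For each $v$, give a sample from $\mathcal P$ the weight $\mathbf 1_{X_v}/(M+2)$, and give a sample from $\mathcal U$ the weight $-h\mathbf 1_{X_v}/(M+2)$. On these $2m$ points,

$$F(S)=\tilde\Delta(\chi_S\mathbf 1_{X_v})/W.$$

Run Search for each $v$ and each $1\le\ell\le k$, with $\kappa=1$ and $\beta=1/(100RVk)$. Its gap is $\eta=1-\delta$. With probability at least $0.99$, no call fails, and we assume this too.

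A returned set, with the appropriate sign, gives a test with $\tilde\Delta\ge W\tau\ge2\tau$. Conversely, a test with $\Delta>\alpha$ has $\tilde\Delta\ge\alpha/2=W\rho\ge2\tau$, and then some test is found. So if the algorithm finds nothing, then

$$\Delta(\phi)\le\alpha\quad\text{for every test }\phi.\tag{7}$$

**Number of rounds.** Let $\Phi(h)=\frac12\mathrm E_{\mathcal U}[h^2]-\mathrm E_{\mathcal P}[h]$. Each update uses a test with $\Delta(\phi)\ge\tau$, so

$$\Phi(h+\tau\phi)\le\Phi(h)-\tau\Delta(\phi)+\tau^2/2\le\Phi(h)-\tau^2/2.$$

Replacing negative values by zero cannot increase $\Phi$. Initially $\Phi=0$, and always $\Phi\ge-(M+2)$. There are thus at most $W/\tau^2<R$ updates, and the loop ends with (7).

By (4), $\binom{qn}\ell\le(eq)^k\binom nk$ for $\ell\le k$. The sample and time bounds now follow from Lemma 5 and the choice of parameters.

**Accuracy.** Let $\mathcal Q=g\,\mathcal U$ be any $M$-bounded $k$-junta. Put $h'=h+\epsilon_0$ and

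$$Y=\bigcup_v\{x\in X_v:g(x)>(v+1)\epsilon_0\}.$$

The event $g>(v+1)\epsilon_0$ is a disjoint union of at most $q^k$ events of the form $x_J=y$. Hence $\mathbf 1_Y$ is a nonnegative combination of tests with total weight at most $Vq^k$. By (7), $\Delta(\mathbf 1_Y)\le\epsilon_0$.

On $Y$ we have $g>h$. Outside $Y$ we have $g\le h'$; this includes the points in no $X_v$, where $h\ge M$. Therefore

$$\mathrm E_{\mathcal U}(g-h')_+\le\mathrm E_{\mathcal U}[(g-h)\mathbf 1_Y]=\mathcal Q(Y)-\mathcal P(Y)+\Delta(\mathbf 1_Y)\le\mathrm{d_{TV}}(\mathcal P,\mathcal Q)+\epsilon_0.$$

Applying (7) to the test $-1$ gives $Z:=\mathrm E_{\mathcal U}[h']\le1+2\epsilon_0$. We conclude that

$$\mathrm{d_{TV}}(\mathcal H,\mathcal Q)=\mathrm E_{\mathcal U}(g-h'/Z)_+\le\mathrm E_{\mathcal U}(g-h')_++(Z-1)_+\le\mathrm{d_{TV}}(\mathcal P,\mathcal Q)+\epsilon.$$

Since $\epsilon_0\le h'\le M+3$, the hypothesis can be sampled efficiently by rejection from $\mathcal U$. ■

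## Appendix A. Proof of Lemma 5

The algorithm checks $|F(S)|\ge\tau$ before returning $S$, so its output is always valid. Suppose that $|S^*|=\ell$ and $|F(S^*)|\ge\rho$. We describe one attempt, which succeeds with probability at least $e^{-\ell}/2$. The algorithm makes $O(e^\ell\log(2/\beta))$ independent attempts.

**Boxes.** Let $\nu=\lceil n/\ell\rceil$. As in color-coding (Alon et al., 1995), choose a uniformly random injection of $[n]$ into $[\ell]\times[\nu]$. This divides the coordinates into $\ell$ classes of size at most $\nu$. With probability at least $\ell!/\ell^\ell\ge e^{-\ell}$, the set $S^*$ meets every class. Condition on such a division.

Put

$$u=\big\lceil\nu^{2/(2+\kappa\eta)}\big\rceil,\qquad g=\big\lceil\nu^{\kappa\eta/(2+\kappa\eta)}\big\rceil,\qquad N=\nu^{\ell/(2+\kappa\eta)}.$$

Since $ug\ge\nu$, each class can be split into $u$ groups of size at most $g$, some possibly empty. A *box* is specified by one group from each class, say $C_1,\dots,C_\ell$. It consists of the sets that take one element from each of these groups. There are $u^\ell\le n^\ell$ boxes, and each contains at most $G:=g^\ell\le2^\ell N^{\kappa\eta}$ sets. Call a box *light* if all of its sets have $|F(S)|<\tau$.

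**One trial.** Let $r$ be the least integer with $(\rho/\tau)^{2r}\ge2^{\ell+5}G$, and let $D=\lceil\tau^{-2r}\rceil$. We have $\rho/\tau=\tau^{-\eta}$ with $\eta\ge\delta$ and $\tau\le1/2$. Minimality of $r$ then gives

$$r=O(\ell\log(2n)),\qquad D\le2^{O(\ell)}\tau^{-2}N^\kappa.$$

For each $d\in[D]$, choose $r$ independent uniform indices from $[m]$. Let $y^d$ be the coordinatewise product of the corresponding points, and let $v_d$ be the product of their weights. Then

$$F'(S)=\frac1D\sum_dv_d\chi_S(y^d)$$

has mean $F(S)^r$ and variance at most $1/D\le\tau^{2r}$.

Draw independent uniform signs $\xi\in\{-1,1\}^n$. For each box, compute

$$Z=\sum_{S\in\text{box}}\chi_S(\xi)F'(S)=\frac1D\sum_dv_d\prod_{s=1}^\ell\Big(\sum_{i\in C_s}\xi_iy_i^d\Big).\tag{8}$$

The box scores a *hit* if $|Z|\ge\rho^r/2$.

For a light box, orthogonality of characters gives $\mathrm E[Z^2]\le2G\tau^{2r}$. Its hit probability is therefore at most

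$$8G(\tau/\rho)^{2r}\le2^{-\ell-2}.$$

Now consider the box of $S^*$. By Chebyshev's inequality, $|F'(S^*)|\ge\rho^r/2$ with probability at least $1-4(\tau/\rho)^{2r}\ge1/2$. Fix such an $F'$, and fix the signs outside $S^*$. As a function of the remaining $\ell$ signs, $Z$ has top Fourier coefficient $F'(S^*)$. At least one of the $2^\ell$ assignments thus gives $|Z|\ge|F'(S^*)|$. So this box has hit probability at least $2^{-\ell-1}$.

**Choosing a box.** Run $O(2^\ell\ell\log(2n))$ independent trials on the same boxes. By Chernoff's inequality and a union bound, with probability at least $1/2$ the box of $S^*$ has more hits than every light box. In that case a box with the most hits is not light, and scanning it finds a valid set.

**Running time.** Split the product in (8) after its first $\lfloor\ell/2\rfloor$ factors. The values $Z$ for all boxes are then the entries of one matrix product, with dimensions

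$$u^{\lfloor\ell/2\rfloor}\times D\times u^{\lceil\ell/2\rceil}.$$

Both outer dimensions are at most $2^\ell nN$. The product therefore splits into $2^{O(\ell)}n^2\tau^{-2}$ products of shape $N\times N^\kappa\times N$, each costing $O(N^{\omega(\kappa)+\delta})$.

Forming the matrices, counting hits and scanning one box take time $N^2\,2^{O(\ell)}\mathrm{poly}(n,m,1/\tau)$. The stated bound follows from $\nu^\ell\le2^\ell\binom n\ell$. ■

## Appendix B. Proof of Lemma 7

There are at most $(n+1)^k$ sets of size at most $k$. Note also that $m\ge2^{k+13}/\epsilon^2$.

**(i)** Fix $B$ and $S$, and condition on the restrictions of all samples to $B$. The variables

$$Z_y=\sqrt{m_y}\,\big(\tilde\mu_{B,S}(y)-\mu_{B,S}(y)\big)$$

are then independent. By Hoeffding's lemma, $\mathrm Ee^{sZ_y}\le e^{s^2/2}$ for all real $s$. For an independent standard Gaussian $G$, this gives

$$\mathrm Ee^{Z_y^2/4}=\mathrm Ee^{GZ_y/\sqrt2}\le\mathrm Ee^{G^2/4}=\sqrt2.$$

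There are $2^j\le K$ values of $y$, so

$$\Pr\Big[\sum_yZ_y^2>6K\Big]\le2^{K/2}e^{-3K/2}\le e^{-K}.$$

A union bound over $(B,S)$ gives failure probability at most $1/200$.

**(ii)** Since $j\le\delta k$, we have $m\tau^2/2\ge64K$. Hoeffding's inequality and a union bound give failure probability at most $2(n+1)^ke^{-K}\le1/100$.

**(iii)** If $p_y>0$, Chebyshev's inequality shows that $y$ is undersampled with probability at most $4/(mp_y)$. The expected total probability of the undersampled values is thus at most $4\cdot2^j/m\le\epsilon^2/2^{11}$. By Markov's inequality, each of the two blocks fails with probability at most $1/128$.

**(iv)** By Cauchy–Schwarz, the expected distance is at most $\frac12\sqrt{2^k/m}\le\epsilon/180$. The failure probability is therefore at most $1/90$.

These failure probabilities sum to less than $0.05$. ■

## Appendix C. Proof of Lemma 8

A coordinate outside $J$ is uniform and independent of all the others. So if $S\not\subseteq J$ is disjoint from $B$, then $\mu_{B,S}=0$. By (i), line 2 never accepts such a set.

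If line 3 adds $i$, then some $T\ni i$ with $|T|\le k$ has $|\tilde f(T)|\ge\tau$. By (ii), $\hat f(T)\ne0$, so $i\in J$. This proves $I\subseteq J$.

For (a), a set $S\not\subseteq I$ was not accepted in line 2. By (i) and the triangle inequality, $\|\mu_{B,S}\|_B\le2\sqrt{6K}$.

For (b), choose $i\in T\setminus I$. The call to Search for $i$ and $\ell=|T|$ returned nothing and did not fail, so $|\tilde f(T)|<\rho_\ell$. By (ii), $|\hat f(T)|<\rho_\ell+\tau\le2\rho_\ell$. ■

## Appendix D. Proof of Lemma 9

Fix $B\in\{B_1,B_2\}$. For $S\subseteq J\setminus B$, define

$$\psi_S(x)=\sum_{R\subseteq B}\hat f(S\cup R)\chi_{S\cup R}(x)=2^jp_{x_B}\,\mu_{B,S}(x_B)\,\chi_S(x).$$

The second equality is Fourier inversion on $\{-1,1\}^B$. We have

$$f-f_{I\cup B}=\sum_{S\subseteq J\setminus B,\ S\not\subseteq I}\psi_S=f_{\rm low}+f_{\rm high},$$

where $f_{\rm low}$ collects the terms with $|S|\le\ell_0$ and $f_{\rm high}$ collects the rest.

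**High degrees.** Every character in $f_{\rm high}$ is indexed by a set $T\subseteq J$ with $T\not\subseteq I$ and $|T|>\ell_0$. Parseval's identity, Lemma 8(b) and the binomial theorem give

$$\|f_{\rm high}\|_1^2\le\|f_{\rm high}\|_2^2\le4\sum_{\ell=0}^k\binom k\ell\rho_\ell^2=\frac{\epsilon^2}{16}.$$

**Low degrees.** Let $W_y=\sum_S\mu_{B,S}(y)^2$, summed over the sets $S$ that occur in $f_{\rm low}$. There are at most $2^{k-j}$ such sets, so Lemma 8(a) gives

$$\sum_ym_yW_y\le24K\,2^{k-j}\le24\epsilon^2m/2^{13}.$$

Let $\mathcal G$ be the set of values $y$ that are not undersampled. For these values, $p_y\le2m_y/m$. Apply Parseval's identity on each subcube $x_B=y$, and then Cauchy–Schwarz:

$$\|f_{\rm low}\mathbf 1_{x_B\in\mathcal G}\|_1\le\sum_{y\in\mathcal G}p_y\sqrt{W_y}\le\Big(\frac2m\sum_ym_yW_y\Big)^{1/2}\le\epsilon\sqrt{48/2^{13}}\le\frac\epsilon8.$$

**Undersampled values.** Both $f$ and $f_{I\cup B}$ are densities that give probability $p_y$ to the event $x_B=y$. By (iii),

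$$\|(f-f_{I\cup B})\mathbf 1_{x_B\notin\mathcal G}\|_1\le2\sum_{y\notin\mathcal G}p_y\le\frac\epsilon8.$$

Adding the three contributions gives $\|f-f_{I\cup B}\|_1\le\epsilon/4+\epsilon/8+\epsilon/8=\epsilon/2$. ■
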